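# Limits of Rank Stability in Cluster-Based Personalized Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster-based personalized search algorithm merges $k$ rankings of $n$ pages into one. We determine how stable the merged ranking can be when all changes are counted in inversions. Let $\kappa=\min\{k,n\}$, and consider any deterministic algorithm that keeps a set of pages on top whenever two thirds of the clusters do. On some input, changing an $O(1/\kappa^2)$ fraction of the pairs in each ranking, and $O(n^2/\kappa)$ pairs in total, reverses a third of all pairs in the output. The same holds if the algorithm respects only unanimous top sets, provided that it treats clusters symmetrically and $k$ is a prime power. Hence a single swap of adjacent pages can cause $\Omega(\kappa)$ inversions. The median rule matches this bound, while a randomized rule with the same properties causes $O(1/k)$ inversions in expectation. The lower bound also holds for deterministic Kemeny approximations with any fixed ratio below $5/3$. The proofs use an equivariant form of Brouwer's theorem.

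## 1. Introduction

A user who searches for "jaguar" may care about cars, animals, and football at once. A cluster-based search engine ranks the pages for each of these clusters and then merges the results. Lee and Borodin proposed judging such an engine by formal criteria, each asking that a small change in the input have a small effect [Lee and Borodin 09].

Their stability criterion concerns vectors of scores. What the user sees is an order, and their experiments accordingly compare outputs by a Kendall tau measure. The two viewpoints can disagree. Averaging $k$ score vectors reduces the effect of each by a factor of $k$, but sorting nearly equal averages can magnify it again. This raises the question of whether some better method can make the displayed order as stable as an average.

We show that no deterministic method that follows a consensus of the clusters can do so. Adding clusters makes the best such method *less* stable. Call the *response* of a merging rule the largest number of inversions caused by swapping two adjacent pages in one input ranking. Our results are as follows.

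- If a deterministic rule respects every top set shared by all but $s<k/2$ clusters, its best possible response is $\Theta(\min\{s+1,n\})$. The lower bound comes from a perturbation that reverses a third of the entire output. It survives a constant fraction of errors in respecting top sets.
- If a deterministic rule treats clusters symmetrically and respects unanimous top sets, its response is $\Omega(\min\{q,n\})$ for every prime power $q$ dividing $k$. This is tight when $k$ is a prime power. It is also tight, for every number of clusters, when the user may choose which clusters to include.
- Randomization lowers the optimal response from $\Theta(k)$ to $\Theta(1/k)$ when $n\ge k$ and $s=\lfloor k/3\rfloor$.
- A deterministic rule that respects unanimous top sets, and whose output moves by at most a weighted average of the input changes plus a small error, is close to a dictatorship.
- With $m$ clusters, the largest jump that an arbitrarily small change of preferences causes in the best deterministic Pareto algorithm is $\Theta(\min\{m,n\}^2)$ inversions.

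The lower bounds are worst-case statements about algorithms that output a total order. They assume nothing about running time or about the form of the algorithm.

## 2. Motivation

Merging rankings deterministically is a common task.

- *Topic-sensitive search.* One ranking is computed per topic, and the rankings are combined according to the user's preferences [Haveliwala 03].
- *Metasearch.* The inputs come from different engines, and often only their orders are available [Dwork et al. 01].
- *Voting.* Clusters are voters, pages are alternatives, and a merging rule is a social welfare function.

In each case one hopes that using many sources protects the result against small fluctuations in them. Our theorems identify the limit of this protection.

## 3. Preliminaries

There are $n\ge2$ pages, numbered $1,\dots,n$, and $N=\binom n2$ pairs. A *ranking* $\sigma$ assigns a distinct position $\sigma(x)$ to each page, with position 1 the best. A *top set* of $\sigma$ is the set of pages in its first $j$ positions, for some $j$. The Kendall distance $d(\sigma,\sigma')$ counts the pairs that two rankings order differently. It is also the least number of adjacent swaps leading from one to the other.

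A *profile* $\pi=(\sigma_1,\dots,\sigma_k)$ has one ranking per cluster. A *rule* $F$ maps profiles to rankings, and is deterministic unless stated otherwise. A *personalized algorithm* on $m$ clusters also takes a preference vector $P$, a probability distribution on the clusters. Fixing $P$, together with the rankings of the clusters of preference zero, gives a rule on the remaining clusters. An algorithm that reads scores is covered by giving it the scores $1-\sigma_i(x)/n$.

**Definition 3.1.** A rule is *$(s,\varepsilon)$-faithful* if, whenever $A$ is a top set of all but at most $s$ input rankings, the output has at most $\varepsilon N$ pairs in which a page outside $A$ precedes a page of $A$.

A rule is *Pareto* if it puts $x$ above $y$ whenever every input does. Every Pareto rule is $(0,0)$-faithful. A rule is *symmetric* if permuting its inputs does not change its output.

**Definition 3.2.** The *response* $\operatorname{resp}(F)$ is the least $\beta$ such that, for all profiles $\pi,\pi'$,
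$$d(F(\pi),F(\pi'))\le\beta\sum_i d(\sigma_i,\sigma_i').$$
For a randomized rule, we run both profiles with the same seed and take the expectation on the left.

By the triangle inequality it suffices to test single adjacent swaps. The response is the analogue of the constant $\beta$ in [Lee and Borodin 09, Definition 6.6], with both a page movement and its effect measured in inversions.

## 4. Previous Results

### 4.1. Stability in Link Analysis

Stability of scores and stability of orders are distinguished in [Borodin et al. 05], and PageRank is shown not to be rank-stable in [Lempel and Moran 05]. Recent papers measure the stability of a given ranking [Campbell and Moskovitch 26, Chen and Jagadish 26]. Our question is what the best possible merging rule can achieve.

### 4.2. Social Choice

The independence axiom of [Arrow 51] implies response at most one. The closest predecessor of our work is [Muto and Sato 16]. It shows that response at most one already forces dictatorship, given a weak further axiom and enough alternatives. We know of no earlier lower bound that grows with $k$ and $n$ under axioms as weak as ours.

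An ordinal requirement that nearer profiles have nearer outputs is incompatible with symmetry and unanimity [Baigent 87]. For preferences that form a sphere, continuity is incompatible with the same two axioms [Chichilnisky 80]; this is related to the theory of means in [Eckmann 54]. That theorem is the model for our use of topology, although it gives no bounds for finite rankings. The quantitative Arrow theorem of [Mossel 12] keeps independence and relaxes transitivity. Strategyproofness under Kendall distance is studied in [Lederer 26].

Several ingredients below are borrowed. Median rank aggregation appears in [Dwork et al. 01, Fagin et al. 03]. Lemma 6.2 is a form of the inequality between rank correlations in [Daniels 50]. Lemma 6.5 uses the standard Euler class computation behind the topological Tverberg theorem for prime powers [Özaydin 87, Volovikov 96]. Prime powers obstruct symmetry breaking in a similar way in [Castañeda and Rajsbaum 10].

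## 5. Two Merging Algorithms

Both algorithms give each page an integer score, sort by increasing score, and break ties by page number.

### 5.1. The Median Rule

Given $P$, the score of $x$ is the least $j$ such that clusters of total preference at least $1/2$ have $x$ in their first $j$ positions.

**Theorem 5.1.** *If $P$ is supported on $k$ clusters, the median rule is Pareto and has response at most $4\min\{k,n\}$. It keeps any top set shared by clusters of total preference greater than $1/2$.*

*Proof.* If every input puts $x$ above $y$, then $x$ has a strictly smaller score. If clusters of preference greater than $1/2$ share the top set $A$, then exactly the pages of $A$ have score at most $|A|$.

A page of score $j$ occupies position $j$ in some input, so at most $k$ pages have any given score. A swap at positions $j,j+1$ can change only the scores of the two swapped pages, and only between $j$ and $j+1$. Thus every inverted pair consists of a swapped page and another page whose old score is $j$ or $j+1$. There are at most $2\min\{2k,n\}$ such pairs. □

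For uniform $P$, the rule is symmetric and $(s,0)$-faithful for every $s<k/2$. If $P$ is uniform on only $2s+1$ of the clusters, the rule is still $(s,0)$-faithful, and its response is at most $4\min\{2s+1,n\}$.

### 5.2. Random Quantiles

Fix $s<k/2$. Independently for each page $x$, choose a level uniformly from $\{s+1,\dots,k-s\}$. The score of $x$ is the order statistic of $\sigma_1(x),\dots,\sigma_k(x)$ at that level.

**Theorem 5.2.** *For every choice of levels this rule is symmetric and $(s,0)$-faithful. Its response as a randomized rule is at most $4k/(k-2s)^2$, which is at most $36/k$ when $s\le k/3$.*

*Proof.* Symmetry is clear. If all but $s$ inputs have the top set $A$, then exactly the pages of $A$ have score at most $|A|$.

Put $K=k-2s$. A swap at positions $j,j+1$ changes one order statistic of each swapped page. Each of these pages therefore changes score with probability at most $1/K$. Independently of its level, the expected number of other pages with old score $j$ or $j+1$ is at most $2k/K$. Counting inverted pairs as in Theorem 5.1 gives $4k/K^2$. □

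The order $1/k$ is optimal. Passing from a unanimous profile to its reverse takes $kN$ swaps, and any $(0,0)$-faithful rule must reverse all $N$ pairs.

## 6. The Instability of Deterministic Rules

**Theorem 6.1.** *Let $0\le\varepsilon<1/3$, and let $F$ be a deterministic rule on $k$ clusters. Assume one of the following.*

- *(a) $F$ is $(s,\varepsilon)$-faithful, and $\kappa=\min\{s+1,n\}$.*
- *(b) $F$ is symmetric and $(0,\varepsilon)$-faithful, and $\kappa=\min\{q,n\}$ for a prime power $q>1$ dividing $k$.*

*Then there are profiles $\pi,\pi'$ with*
$$\sum_i d(\sigma_i,\sigma_i')\le\frac{12n^2}{\kappa},\qquad \max_i d(\sigma_i,\sigma_i')\le\frac{21n^2}{\kappa^2},\qquad d(F(\pi),F(\pi'))\ge\Big(\frac13-\varepsilon\Big)N.$$
*In particular, $\operatorname{resp}(F)\ge(1-3\varepsilon)\kappa/144$. In case (a) with $s=0$, the sum can be taken to be at most $N$.*

We obtain the input rankings by sorting perturbed copies of a common vector $t\in\mathbb R^n$. A fixed-point argument finds a $t$ at which the rule is undecided about almost every page. General position limits the total number of ties in the inputs to $O(n)$. The main step is to spread these ties among many clusters, since a large group of tied pages in one cluster permits quadratically many inversions there.

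### 6.1. Undecided Rules

For a ranking $\sigma$, let $c(\sigma)_x=(n+1)/2-\sigma(x)$. These coordinates sum to zero.

**Lemma 6.2.** *Let $\sigma,\sigma'$ be independent, identically distributed random rankings, and let $f=\mathbb E\,c(\sigma)$. Then*
$$\mathbb E\,d(\sigma,\sigma')\ge\frac{n^2-1}{6}-\|f\|_1 .$$

*Proof.* Let $a_{xy}=\Pr(x\text{ precedes }y)-\Pr(y\text{ precedes }x)$, and let $S=\sum_{x<y}a_{xy}^2$. Then $\sum_y a_{xy}=2f_x$ and $\mathbb E\,d(\sigma,\sigma')=(N-S)/2$.

By transitivity, $|a_{xy}+a_{yz}+a_{zx}|\le1$. This cyclic sum vanishes if two indices coincide. Hence
$$n(n-1)(n-2)\ge\sum_{x,y,z}(a_{xy}+a_{yz}+a_{zx})^2=6nS-24\|f\|_2^2 .$$
Substituting for $S$ gives $\mathbb E\,d(\sigma,\sigma')\ge(n^2-1)/6-2\|f\|_2^2/n$. Finally, $\|f\|_\infty\le n/2$. □

Fix $0<\eta\le1/2$. For $v\in\mathbb R^n$, call two pages *close* if their coordinates differ by less than $\eta$. Let $\gamma_1,\dots,\gamma_{n-1}$ be the gaps between consecutive sorted coordinates. The *load* of $v$ is the continuous function
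$$\ell(v)=\sum_{j=1}^{n-1}\big[\,2-\gamma_j/\eta\,\big]_0^1,$$
where $[\,\cdot\,]_a^b$ denotes truncation to $[a,b]$.

Cut the sorted list into *blocks* at the gaps of size at least $\eta$. Close pages lie in the same block, and the block sizes, each reduced by one, sum to at most $\ell(v)$. Therefore
$$\#\{\text{close pairs of }v\}\le\ell(v)(\ell(v)+1)/2. \tag{6.1}$$

Given $v=(v_1,\dots,v_k)\in(\mathbb R^n)^k$, add independent uniform noise from $[0,\eta]$ to every coordinate. Sort each vector in decreasing order to obtain a random profile $\pi$, and put
$$f(v)=\mathbb E\,c(F(\pi)).$$
The noise has a density, so $f$ is continuous. If $F$ is symmetric, then $f$ is invariant under permutations of the $v_i$. Let $B=[-n,n]^n$.

**Lemma 6.3.** *Let $F$ be $(s,\varepsilon)$-faithful and let $t\in B$. Suppose that $v_i-t\in[0,1]^n$ for all but at most $s$ indices $i$, and that, coordinatewise,*
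$$t=[\,t-f(v)\,]_{-n}^{\,n}. \tag{6.2}$$
*Then there are two profiles whose $i$th rankings differ only on close pairs of $v_i$, for every $i$, and whose outputs are at distance at least $(1/3-\varepsilon)N$.*

*Proof.* Write $f=f(v)$. By (6.2), $f_x=0$ if $|t_x|<n$, while $f_x\le0$ if $t_x=n$ and $f_x\ge0$ if $t_x=-n$. If one of the values $\pm n$ does not occur in $t$, then all coordinates of $f$ have the same sign. They sum to zero, so $f=0$.

Otherwise the sorted coordinates of $t$ have a gap greater than 2. Let $A$ be the set of pages above it. Then $f\le0$ on $A$ and $f\ge0$ off $A$, so $\|f\|_1=-2\sum_{x\in A}f_x$.

For every value of the noise, $A$ is a top set of all but at most $s$ inputs. Let $I\le\varepsilon N$ count the pairs in which the output $\sigma$ puts a page outside $A$ before a page of $A$. Since also $I\le|A|(n-|A|)$,
$$2\sum_{x\in A}c(\sigma)_x=|A|(n-|A|)-2I\ge-I\ge-\varepsilon N .$$
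Thus $\|f\|_1\le\varepsilon N$ in both cases.

Apply Lemma 6.2 to two independent draws of $F(\pi)$, noting that $(n^2-1)/6\ge N/3$. Some two profiles of positive probability have outputs at the required distance. The noise can affect only the order of close pairs. □

### 6.2. Two Geometric Lemmas

Let $p$ be prime, let $G=(\mathbb Z/p)^b$, and let $r\ge0$. Let $E$ be the join of $2r+1$ copies of $G$. Its points are formal convex combinations
$$\theta=\sum_{j=0}^{2r}\lambda_j\,\langle j,g_j\rangle,\qquad g_j\in G.$$
The group acts freely on $E$ by translating all the $g_j$. When $G$ is trivial and $r=0$, the space $E$ is a point. The next two lemmas are proved in the appendix.

**Lemma 6.4.** *Suppose that $G$ acts freely on the $k$ clusters. There are $\eta\in(0,1/2]$ and continuous maps $u_1,\dots,u_k:B\times E\to\mathbb R^n$ such that, for all $t,\theta,g,i$,*
$$u_i(t,\theta)-t\in[0,1]^n,\qquad u_{gi}(t,g\theta)=u_i(t,\theta),\qquad \sum_i\ell(u_i(t,\theta))\le n-1+2r .$$

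**Lemma 6.5.** *Let $\chi_1,\dots,\chi_r$ be nontrivial complex characters of $G$. Let $\varphi:B\times E\to B$ and $h_1,\dots,h_r:B\times E\to\mathbb C$ be continuous, with*
$$\varphi(t,g\theta)=\varphi(t,\theta),\qquad h_j(t,g\theta)=\chi_j(g)h_j(t,\theta).$$
*Then some $(t,\theta)$ satisfies $\varphi(t,\theta)=t$ and $h_j(t,\theta)=0$ for all $j$.*

### 6.3. Proof of Theorem 6.1(a)

We may assume that $s\le n-1$. Put $a=n/\kappa=n/(s+1)\ge1$. Take $u_i(t)$ from Lemma 6.4 with $G$ trivial and $r=0$, and write $\ell_i=\ell(u_i(t))$. Since $\sum_i\ell_i\le n-1$, at most $s$ clusters have $\ell_i>a$.

We replace the scores in these overloaded clusters by constants, one page at a time. Define
$$z_i=n\,[\ell_i-a]_0^1,\qquad b_{ix}=[z_i-x+1]_0^1,\qquad v_i(t)_x=(1-b_{ix})\,u_i(t)_x+b_{ix}(-n-x).$$
These functions are continuous in $t$, and $v_i=u_i$ whenever $\ell_i\le a$. By Brouwer's theorem, (6.2) has a solution with $v=v(t)$. Lemma 6.3 applies there, and it remains to count the close pairs of each $v_i$.

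Call a page *frozen* if $b_{ix}=1$ and *free* if $b_{ix}=0$. Frozen pages are at distance at least 1 from one another and from all free pages. There are three cases.

- If $\ell_i\ge a+1$, every page is frozen, and there are no close pairs.
- If $\ell_i\le a$, the bound (6.1) applies directly.
- If $a<\ell_i<a+1$, then (6.1) bounds the close pairs of free pages, and at most one page is neither free nor frozen. The pages close to that page lie in an open interval of length $2\eta\le1$. They consist either of one frozen page, or of free pages from at most two blocks of $u_i$. So there are at most $\ell_i+2\le3\ell_i$ of them.

In every case cluster $i$ has at most $\ell_i(a+8)/2$ close pairs. The total is at most $9na/2\le12n^2/\kappa$. Each single cluster has at most
$$(a+1)(a+2)/2+(a+3)\le7a^2\le21n^2/\kappa^2 .$$

If $s=0$, no cluster is modified. Then (6.1) and $\sum_i\ell_i\le n-1$ bound the total by $N$. □

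### 6.4. Proof of Theorem 6.1(b)

Here no cluster may be overridden. We use symmetry to spread the load instead.

Let $q$ be a power of the prime $p$. Let $b\ge0$ be the largest integer with $p^b<\kappa$, and set
$$J=\lfloor\kappa/p^b\rfloor,\qquad G=(\mathbb Z/p)^b\times\mathbb Z/p,\qquad r=p^bJ-1 .$$
Then $1\le J\le p$ and $\kappa/2<r+1\le\kappa$. The order of $G$ divides $q$, so we can let $G$ act freely on the clusters.

Put $\omega=e^{2\pi\sqrt{-1}/p}$. We use the $r$ nontrivial characters of the form
$$(y,z)\mapsto\psi(y)\,\omega^{jz},$$
where $\psi$ is a character of $(\mathbb Z/p)^b$ and $0\le j<J$.

**Claim 6.6.** *If $e:G\to[0,\infty)$ is nonzero and $\sum_g\chi(g)e(g)=0$ for each of these $r$ characters, then $e$ has at least $r+1$ nonzero values.*

*Proof.* Apply Fourier inversion in $y$. The equations with $j=0$ show that $\sum_z e(y,z)$ is independent of $y$, and hence positive for every $y$. The others give $\sum_z e(y,z)\omega^{jz}=0$ for every $y$ and $1\le j<J$. By the Vandermonde determinant, a nonzero vector satisfying these $J-1$ equations has at least $J$ nonzero entries. There are $p^b$ values of $y$. □

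Take the maps $u_i$ of Lemma 6.4. Put $T=n-1+2r$ and $a=T/(r+1)$. Choose a set $O$ containing one cluster from each $G$-orbit, and define
$$e_{t,\theta}(g)=\sum_{o\in O}\max\{0,\ \ell(u_{go}(t,\theta))-a\},\qquad h_\chi(t,\theta)=\sum_g\chi(g)\,e_{t,\theta}(g),$$
$$\varphi(t,\theta)=\big[\,t-f(u_1(t,\theta),\dots,u_k(t,\theta))\,\big]_{-n}^{\,n}.$$
The symmetry of $F$ makes $\varphi$ invariant under $G$. Also $e_{t,g'\theta}(g)=e_{t,\theta}(g'^{-1}g)$, so $h_\chi(t,g'\theta)=\chi(g')h_\chi(t,\theta)$. Lemma 6.5 gives a point $(t,\theta)$ at which (6.2) holds and every $h_\chi$ vanishes.

If $e_{t,\theta}$ were nonzero, Claim 6.6 would give $r+1$ clusters of load greater than $a$. Their total load would exceed $T$, contrary to Lemma 6.4. Every cluster therefore has load at most $a$.

We have $T\le3n$, $a\le6n/\kappa$, and $r+1\le n$. By (6.1), each cluster has at most $a(a+1)/2\le21n^2/\kappa^2$ close pairs. Their total number is at most
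$$\frac{T(a+1)}2=\frac{T(T+r+1)}{2(r+1)}\le\frac{12n^2}{\kappa}.$$
Lemma 6.3 supplies the two profiles.

In both parts, the bound on the response follows by dividing the output distance by the total input distance and using $N\ge n^2/4$. □

When $\varepsilon=0$, the instability can be placed on the first page of results. For any $2\le h\le n$, fix the same last $n-h$ pages in every input. The rule induced on the other $h$ pages satisfies the same hypotheses, so the theorem holds within the top $h$ positions, with $h$ in place of $n$.

## 7. Consequences

We first return to personalized algorithms, where the arithmetic condition disappears.

**Corollary 7.1.** *Let a deterministic personalized algorithm have $m\ge2$ clusters. Suppose that whenever the positive preferences are all equal, the induced rule is symmetric and $(0,0)$-faithful. Then for some preference vector its response is at least $\min\{m,n\}/288$. The median rule meets the hypotheses and has response at most $4\min\{m,n\}$ for every preference vector.*

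*Proof.* Let $P$ be uniform on $q$ clusters, where $q$ is the power of two in $(m/2,m]$. Apply Theorems 6.1(b) and 5.1. □

Next we consider correctness in the sense of optimization. The *Kemeny cost* of a ranking $\sigma$ is $\sum_i d(\sigma,\sigma_i)$.

**Corollary 7.2.** *Fix $0\le\delta<2/3$. Every deterministic rule whose Kemeny cost is always at most $1+\delta$ times the optimum has response $\Omega_\delta(\min\{k,n\})$.*

*Proof.* The costs of a ranking and its reverse sum to $kN$, so the optimum is at most $kN/2$. Suppose that all but $s<k/2$ inputs share the top set $A$, and that the output has $I$ pairs violating it. Move $A$ to the top while keeping the orders inside and outside $A$. This lowers the cost by at least $(k-2s)I$. Hence
$$I\le\frac{\delta k}{2(k-2s)}\,N .$$
Choose $0<\alpha<1/2$, depending only on $\delta$, so that $\varepsilon=\delta/(2-4\alpha)<1/3$. The rule is $(\lfloor\alpha k\rfloor,\varepsilon)$-faithful, and Theorem 6.1(a) applies. □

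A weighted average of score vectors gives each cluster influence proportional to its weight. For orders, even an approximate version of this property forces a near dictatorship.

**Corollary 7.3.** *Let $F$ be deterministic and $(0,0)$-faithful. Suppose that nonnegative weights $\lambda_i$ with sum 1, and a number $\delta\ge0$, satisfy*
$$d(F(\pi),F(\pi'))\le\sum_i\lambda_i\,d(\sigma_i,\sigma_i')+\delta N$$
*for all profiles. Then some cluster $i$ has $\lambda_i\ge1-22\delta$, and $d(F(\pi),\sigma_i)\le23\delta N$ for every $\pi$.*

*Proof.* Let $\lambda=\max_i\lambda_i$. Compose $F$ with itself along a complete $k$-ary tree of depth $j$. The resulting rule on $k^j$ clusters is $(0,0)$-faithful. By induction, it satisfies the displayed inequality with every weight at most $\lambda^j$ and with error $j\delta N$. The last assertion of Theorem 6.1 gives
$$\lambda^j+j\delta\ge1/3 .$$

If $\delta=0$, let $j\to\infty$. If $0<\delta\le1/6$, take $j=\lfloor1/(6\delta)\rfloor\ge1/(12\delta)$. Then $\lambda^j\ge1/6$, so $1-\lambda\le(\ln6)/j\le22\delta$. For larger $\delta$ this bound is trivial.

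Finally, take $i$ with $\lambda_i=\lambda$, and compare $\pi$ with the profile in which every input is $\sigma_i$. The output on that profile is $\sigma_i$, so $d(F(\pi),\sigma_i)\le(1-\lambda)N+\delta N$. □

## 8. Changes in the Preference Vector

The perturbation experiments of [Lee and Borodin 09] hold the cluster rankings fixed and vary the preferences. The same method treats this situation. Call a personalized algorithm Pareto if it puts $x$ above $y$ whenever every cluster of positive preference does.

**Theorem 8.1.** *Let $h=\min\{m,n\}\ge2$.*

- *(a) There is a profile on which every deterministic Pareto algorithm has arbitrarily close preference vectors whose outputs are at distance at least $(h^2-1)/6$.*
- *(b) There is a deterministic Pareto algorithm such that, on every profile, each preference vector has a neighborhood in which any two outputs are at distance at most $\binom h2$.*

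*Proof.* (a) Use only $h$ clusters, and consider the orders induced on $h$ pages, indexed modulo $h$. Let cluster $i$ rank these pages as $i,i+1,\dots,i-1$. Every cluster other than $i$ puts page $i-1$ above page $i$.

Triangulate the preference simplex with arbitrarily small mesh. At each vertex let $f$ be the vector $c$ of the induced output order, and extend $f$ linearly. The functions $g_i=f_{i-1}-f_i$ sum to zero, and $g_i(P)>0$ whenever $P_i=0$.

Write $g^+$ for the positive part of $g$. By Brouwer's theorem, the map
$$P\mapsto\frac{P+g^+(P)}{1+\sum_i g_i^+(P)}$$
has a fixed point, at which $g_i^+=P_i\sum_jg_j^+$. If this last sum were positive, every $g_i$ would be positive, which is impossible. Hence $g=0$, and so $f=0$. Apply Lemma 6.2 to the outputs at the vertices of a simplex containing this point, weighted by its barycentric coordinates.

(b) Sort by increasing $\sum_iP_i(\sigma_i(x)+\xi_{ix})$, breaking ties by page number, for fixed $\xi_{ix}\in(0,1)$. This algorithm is Pareto.

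Fix a profile and a forest with $m$ edges on the pages. For each $P$, requiring ties along these edges imposes $m$ independent affine conditions on $\xi$. The simplex has dimension $m-1$, so the $\xi$ for which some $P$ realizes these ties form a null set. Choose $\xi$ outside these finitely many null sets.

At every $P$, the sizes of the tie classes, each reduced by one, then sum to at most $h-1$. So at most $\binom h2$ pairs are tied. All other comparisons are constant near $P$. □

## 9. Conclusion

A deterministic rule that follows a large majority of $k$ clusters must amplify some changes by a factor of order $\min\{k,n\}$, and the median rule shows that it need do no worse. Independent random quantiles restore the damping that one expects from an average.

One gap remains. For a fixed $k$, under symmetry and unanimity alone, our lower bound depends on the largest prime power $q$ dividing $k$. Since $k$ divides $\operatorname{lcm}(1,\dots,q)$, we always have $q\ge(1-o(1))\ln k$, so no such rule has bounded response as $k$ and $n$ grow. We do not know whether order $\min\{k,n\}$ is necessary for every $k$ under these two axioms.

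## 10. Appendix: Proofs of Lemmas 6.4 and 6.5

*Proof of Lemma 6.4.* Choose vectors $w^{j,i}\in[0,1]^n$, for $0\le j\le2r$ and each cluster $i$. For $\theta=\sum_j\lambda_j\langle j,g_j\rangle$, define
$$u_i(t,\theta)=t+\sum_j\lambda_j\,w^{j,\,g_j^{-1}i}.$$
The first two assertions follow immediately.

We claim that, for almost every choice of the $w^{j,i}$, the vectors $u_1,\dots,u_k$ never have more than $n-1+2r$ zero gaps in total. If they have more, there are forests on the pages, one per cluster and with $n+2r$ edges altogether, such that each edge joins pages tied in its cluster.

Fix these forests, the elements $g_j$, and an index $j_0$ with $\lambda_{j_0}>0$. For given $(t,\lambda)$, the ties are $n+2r$ independent affine conditions on the vectors $w^{j_0,i}$. Indeed, different clusters use different vectors, and the edge differences of a forest are linearly independent.

Ties depend on $t$ only modulo constant vectors, so $(t,\lambda)$ supplies just $n-1+2r$ parameters. The bad choices of $w$ therefore lie in the smooth image of a manifold whose dimension is one less than that of the space of all choices. This is a null set. There are finitely many choices of forests, group elements, and index, which proves the claim.

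Fix a good $w$. For small enough $\eta$, at most $n-1+2r$ gaps in total are smaller than $2\eta$, uniformly on $B\times E$. Otherwise, compactness and the continuity of the gaps would give a point with too many zero gaps. Each gap contributes at most 1 to the load, and gaps of size at least $2\eta$ contribute nothing. □

*Proof of Lemma 6.5.* For $r=0$ this is Brouwer's theorem, so let $r\ge1$. All cohomology has coefficients in $\mathbb F_p$. We use the following standard facts [Milnor and Stasheff 74, Adem and Milgram 04, Matoušek 03].

1. The join $E$ is a free, $(2r-1)$-connected $G$-complex. Consequently, for $X=E/G$, the classifying map induces an injection $H^{2r}(BG)\to H^{2r}(X)$.
2. The reduced first Chern classes of the nontrivial characters of $G$ are nonzero linear forms in a polynomial subring of $H^*(BG)$, with generators in degree two.
3. A section of an oriented vector bundle that is nonzero on a subcomplex has a relative Euler class, the pullback of the Thom class. This class is unchanged by homotopies that stay nonzero on the subcomplex. It vanishes if the section has no zero.

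Let $\xi$ be the sum of the $r$ complex line bundles over $X$ associated with $\chi_1,\dots,\chi_r$. Its Euler class $e(\xi)$ is the product of their first Chern classes. By the first two facts, $e(\xi)\ne0$.

Let $B'=[-n-1,n+1]^n$. Extend $\varphi$ and the $h_j$ to $B'\times E$ by truncating $t$ to $B$. The transformation laws make
$$(t-\varphi,\ h_1,\dots,h_r)$$
a section of $\mathbb R^n\oplus\xi$ over $B'\times X$. Since $\varphi$ takes values in $B$, the homotopy
$$(t-\tau\varphi,\ \tau h_1,\dots,\tau h_r),\qquad0\le\tau\le1,$$
is nonzero on $\partial B'\times X$.

The relative Euler class of our section therefore equals that of $(t,0,\dots,0)$. This is the cross product of a generator of $H^n(B',\partial B')$ with $e(\xi)$, which is nonzero by the Künneth theorem. So the section has a zero. At that zero, $t=\varphi(t,\theta)\in B$ and all the $h_j$ vanish. □
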